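# The exact convergence exponent of Variable Metric Proximal Gradient for convex composite optimization with uniformly bounded metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fort and Moulines proved that 3P-SPIDER, a stochastic Variable Metric Forward-Backward (VMFB) algorithm, reaches an $\epsilon$-stationary point of a non-convex composite problem in $O(1/\epsilon)$ proximal steps. Their only condition on the metrics is a uniform bound on the spectrum. This paper determines how far that bound improves when the objective is convex. Let $\kappa>1$ be the ratio of the two spectral bounds, and set $\rho=2\sqrt\kappa/(\kappa+1)$. The worst-case objective error of VMFB after $k$ iterations is of exact order $k^{-\rho}$, and its proximal complexity is of exact order $\epsilon^{-1/(1+\rho)}$. The classical rate $1/k$ is therefore lost for every $\kappa>1$. The lower bound is attained by a weighted Huber function in dimension $O(\log^2k)$, and it applies to 3P-SPIDER. The upper bound holds for composite objectives, and 3P-SPIDER attains every exponent smaller than $\rho$.

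## 1 Introduction

Many estimation problems take the form
$$\operatorname{argmin}_s F(s),\qquad F=W+g,$$
where $W$ is a smooth loss and $g$ is a convex penalty. VMFB alternates a gradient step preconditioned by $B_k^{-1}$ with a proximal step in the metric $B_k$.

Fort and Moulines (2023) designed a variance-reduced version for finite sums, called 3P-SPIDER. Their Corollary 4.3 shows that $O(1/\epsilon)$ proximal steps bring the squared stationarity residual below $\epsilon$. They assume only
$$v_{\min}\mathrm I\preceq B_k\preceq v_{\max}\mathrm I,$$
and impose no ordering on successive metrics.

For non-convex $W$, the order $1/\epsilon$ cannot be improved (Carmon et al., 2020). For convex $W$ and a fixed metric, it improves to $\epsilon^{-1/2}$, and the objective error is $O(1/k)$ (Beck, 2017, Chapter 10). The goal of this paper is to find how much of this gain remains under the spectral bounds alone. The answer is governed by Kantorovich's constant
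$$\rho=\frac{2\sqrt\kappa}{\kappa+1},\qquad \kappa=\frac{v_{\max}}{v_{\min}}.$$

The first contribution is a lower bound (Theorem 4.1). It gives a smooth convex function and a metric depending on the current iterate, within the assumptions of Fort and Moulines, for which the objective error is at least of order $k^{-\rho}$. The objective decreases, but the iterates move away from the unique minimizer at speed $k^{(1-\rho)/2}$.

The second contribution is a matching upper bound for convex composite problems (Theorem 4.2). It is dimension-free, has no logarithmic loss, and does not require bounded level sets or small step sizes. Theorem 4.3 extends it to 3P-SPIDER with an arbitrarily small loss in the exponent.

Section 2 discusses earlier work and Section 3 defines the algorithms. The results are in Section 4 and the example is in Section 5. The proofs are in Sections 6 to 8.

**Notations.** $\mathcal H$ is $\mathbb R^q$ or $\ell^2$, with canonical basis $(\mathbf e_j)$. For a positive definite $B$, set $\|s\|_B^2=\langle Bs,s\rangle$ and
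$$\operatorname{prox}^B_{\gamma g}(s)=\operatorname{argmin}\{\gamma g+\tfrac12\|\cdot-s\|_B^2\}.$$
Set $\alpha=\sqrt{1-\rho^2}=(\kappa-1)/(\kappa+1)$. The constants $c$ and $C$ are positive and may change from line to line.

## 2 Motivating examples

### 2.1 Variable Metric Proximal-Gradient algorithms

Earlier convergence results for VMFB add one of three kinds of condition to the spectral bounds.

The first kind limits the variation of the metrics, for example $B_{k+1}\preceq(1+\eta_k)B_k$ with $\sum_k\eta_k<\infty$. Combettes and Vũ (2014) prove weak convergence of the iterates under such a condition. Bonettini et al. (2016) and Salzo (2017) obtain the rate $1/k$ under related ones. See Alshahrani (2026) for a recent use of summable variations.

The second kind bounds the level sets. Scheinberg and Tang (2016) and Lee and Wright (2019) obtain $O(1/k)$, with a constant involving the largest distance from the initial level set to the minimizers. That distance is not controlled by the distance from the initial point to a minimizer.

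The third kind is a growth condition, such as the Kurdyka-Łojasiewicz property (Chouzenoux et al., 2014) or strong convexity (Li and Yuan, 2026).

The first kind cannot be enforced when the metric is imposed by a statistical model. This is the case for Expectation Maximization (EM), one of the applications of Fort and Moulines. To my knowledge, the worst-case rate without any of these conditions was not known.

### 2.2 Gradient descent with relative errors

When $g=0$, Lemma 3.1 below identifies VMFB with the recursion
$$s_{k+1}=s_k-h\,(\nabla W(s_k)+E_k),\qquad \|E_k\|\le\alpha\|\nabla W(s_k)\|.\tag{1}$$
De Klerk et al. (2017) analyze relative errors under strong convexity. Vernimmen and Glineur (2025) treat smooth convex functions, and bound the gradient norm in terms of the initial objective gap. Theorems 4.1 and 4.2 show that, when $\nabla W$ is $L_W$-Lipschitz and $h\le1/L_W$, the worst-case objective error of (1) is of exact order $k^{-\sqrt{1-\alpha^2}}$.

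Three ideas used here have precedents. Huber functions are the worst case for exact gradient descent (Drori and Teboulle, 2014). A growing distance to a reference point also degrades the exponent in the analyses of matching pursuit (DeVore and Temlyakov, 1996) and AdaBoost (Mukherjee et al., 2013). The averaging over future iterates in Section 7.3 was suggested by the non-causal multipliers of Zames and Falb (1968).

## 3 The algorithms

**A1.** The function $g:\mathcal H\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. The function $W:\mathcal H\to\mathbb R$ is convex, with an $L_W$-Lipschitz gradient. $F$ has a minimizer $s_\star$, with value $F_\star$, and $s_0\in\operatorname{dom}g$.

**A2.** The $B_k$ are self-adjoint, with spectrum in $[v_{\min},v_{\max}]$, where $0<v_{\min}<v_{\max}$.

Given a step size $\gamma>0$, VMFB is
$$s_{k+1}=\operatorname{prox}^{B_k}_{\gamma g}\big(s_k-\gamma B_k^{-1}\nabla W(s_k)\big).\tag{2}$$
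The metrics may depend on the whole history. 3P-SPIDER requires a finite sum structure.

**A3.** $B_k=\mathsf B(s_k)$, where every value of the map $\mathsf B$ satisfies A2. The field $\bar{\mathsf h}=-\mathsf B^{-1}\nabla W$ equals $n^{-1}\sum_{i=1}^n\bar{\mathsf h}_i$. Each $\bar{\mathsf h}_i$ is $L_i$-Lipschitz on $\operatorname{dom}g$, and $n^{-1}\sum_iL_i^2\le L^2$.

In finite dimension, A1 to A3 imply the assumptions of Fort and Moulines for exact forward operators. In that case, with full refreshes, their algorithm reads
$$s_{k+1}=\operatorname{prox}^{B_k}_{\gamma g}(s_k+\gamma\mathsf S_k).\tag{3}$$
Here $\mathsf S_k=\bar{\mathsf h}(s_k)$ when $k$ is a multiple of $k^{\rm in}$. Otherwise
$$\mathsf S_k=\mathsf S_{k-1}+\mathsf b^{-1}\sum_{i\in\mathcal B_k}\{\bar{\mathsf h}_i(s_k)-\bar{\mathsf h}_i(s_{k-1})\},$$
where $\mathcal B_k$ is a fresh uniform mini-batch of size $\mathsf b$. If all the $\bar{\mathsf h}_i$ are equal, then (3) coincides with (2) for every $k^{\rm in}$ and $\mathsf b$.

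The next lemma describes the directions that a bounded metric can produce. The implication from (i) to (ii) is the classical route to Kantorovich's inequality.

**Lemma 3.1.** *For $G,d\in\mathcal H$, the following are equivalent:*

1. *$d=PG$ for a self-adjoint $P$ with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$;*
2. *$\|d\|^2+\|G\|^2\le(2/\rho)\langle G,d\rangle$;*
3. *$\|\rho d-G\|\le\alpha\|G\|$.*

These three statements are referred to as (i), (ii) and (iii).

## 4 Non-asymptotic convergence analysis

The stationarity residual of Fort and Moulines is
$$\Delta_k=\gamma^{-2}\big\|\operatorname{prox}^{B_k}_{\gamma g}\big(s_k-\gamma B_k^{-1}\nabla W(s_k)\big)-s_k\big\|_{B_k}^2.$$
Set
$$\mu=\frac{\gamma}{\sqrt{v_{\min}v_{\max}}},\qquad M_0=F(s_0)-F_\star+\frac{\|s_0-s_\star\|^2}{\mu}.$$

**Theorem 4.1 (lower bound).** *Fix $0<v_{\min}<v_{\max}$ and positive $\gamma,L_W,L,R$. There are $c$ and $C$, depending only on $\kappa$, $\mu L_W$ and $\gamma L$, with the following property.*

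*For every $N\ge3$, there is a problem on $\mathbb R^q$ with $q\le C\log^2N$ that satisfies A1 to A3. It has $g=0$, identical components, and a unique minimizer with $\|s_0-s_\star\|=R$. For all $k\le N$, the iterates of (2) and (3) satisfy*
$$F(s_k)-F_\star\ge\frac{cM_0}{(k+1)^{\rho}},\qquad \Delta_k\ge\frac{cM_0}{\gamma(k+1)^{1+\rho}},\qquad \|s_k-s_\star\|^2\ge cR^2(k+1)^{1-\rho}.$$
*On $\ell^2$, a single problem satisfies these bounds for all $k\ge0$.*

**Theorem 4.2 (upper bound for VMFB).** *Assume A1, A2 and $\gamma L_W(v_{\min}^{-1}+v_{\max}^{-1})\le2$. There is $C$, depending only on $\kappa$, such that the iterates of (2) satisfy, for all $N\ge1$,*
$$F(s_N)-F_\star\le\frac{CM_0}{N^{\rho}},\qquad \frac1N\sum_{k=N}^{2N-1}\Delta_k\le\frac{CM_0}{\gamma N^{1+\rho}}.$$

The condition on $\gamma$ holds for every $\gamma\le v_{\min}/L_W$. It therefore covers the choice $v_{\min}/(4L_W)$ of Fort and Moulines.

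**Theorem 4.3 (upper bound for 3P-SPIDER).** *Assume A1 to A3 and let $0<r<\rho$. There are $c$ and $C$, depending only on $\kappa$ and $r$, with the following property. If $\gamma L_W/v_{\min}\le c$ and $\gamma^2L^2k^{\rm in}/\mathsf b\le c$, then the iterates of (3) satisfy, for all $N\ge1$,*
$$\mathbb E[F(s_N)]-F_\star\le CM_0\Big(\frac{k^{\rm in}}N\Big)^{r},\qquad \frac1N\sum_{k=N}^{2N-1}\mathbb E[\Delta_k]\le\frac{CM_0}{\gamma N}\Big(\frac{k^{\rm in}}N\Big)^{r}.$$

**Complexity analysis.** Let $\mathcal K_{\rm prox}$ and $\mathcal K_{\bar{\mathsf h}}$ count the proximal calls and the component evaluations needed to obtain $\mathbb E[\Delta_\tau]\le\epsilon$, where $\tau$ is a possibly random index. Below, the worst case is over all dimensions, and the constants of the problem and the step size are fixed.

**Corollary 4.4.** *Under the conditions of Theorem 4.2, the worst-case proximal complexity of VMFB is*
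$$\mathcal K_{\rm prox}=\Theta\big(\epsilon^{-1/(1+\rho)}\big),\qquad \frac1{1+\rho}=\frac{\kappa+1}{(\sqrt\kappa+1)^2}.$$
*The same lower bound holds for 3P-SPIDER, for any constant step size and any $k^{\rm in}$ and $\mathsf b$.*

*Conversely, let $r<\rho$ and $k^{\rm in}=\mathsf b=\lceil\sqrt n\rceil$, and take $\gamma$ as in Theorem 4.3. For $\epsilon\le n^{-1/2}$, 3P-SPIDER achieves*
$$\mathcal K_{\rm prox}=O\big((\sqrt n\,\epsilon)^{r/(1+r)}/\epsilon\big),\qquad \mathcal K_{\bar{\mathsf h}}=O\big((\sqrt n\,\epsilon)^{r/(1+r)}\sqrt n/\epsilon\big).$$

Convexity thus improves both bounds of Fort and Moulines by the factor $(\sqrt n\,\epsilon)^{r/(1+r)}$. The exponent of $\epsilon$ cannot be improved beyond the value at $r=\rho$. As $\kappa\to\infty$, it returns to its non-convex value.

| $\kappa$ | exponent $\rho$ of the objective error | exponent of $1/\epsilon$ in $\mathcal K_{\rm prox}$ |
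|---|---|---|
| $1$ (classical) | $1$ | $1/2$ |
| $4$ | $4/5$ | $5/9$ |
| $100$ | $20/101$ | $101/121$ |
| $\to\infty$ | $\to0$ | $\to1$ |

**Origin of the exponent.** The following computation is not used in the proofs. Let $f$ be smooth and convex, with minimum $f(0)=0$. Consider a flow $\dot s=-d$, where $G=\nabla f(s)$ and $d$ satisfy Lemma 3.1. Then $f(s)\le\langle G,s\rangle$ and Young's inequality give
$$\frac{\mathrm d}{\mathrm dt}\Big(t^\rho f(s)+\frac\rho2t^{\rho-1}\|s\|^2\Big)\le t^\rho\Big(\frac{\rho\|G-d\|^2}{2(1-\rho)}-\langle G,d\rangle\Big)\le0.$$
Section 5 builds a trajectory on which these inequalities are asymptotically equalities. A direct discretization loses part of the exponent unless $\gamma$ is small, which is why Theorem 4.2 needs a further argument.

**Scope.** Theorem 4.1 concerns the algorithms (2) and (3), and is not an oracle lower bound for all first-order methods. I do not claim that its metric comes from an EM model. I also leave open whether 3P-SPIDER attains the endpoint $r=\rho$ on general finite sums.

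## 5 Example: a weighted Huber function

The coordinates of the example are switched off one at a time. While a coordinate is active, its partial derivative is constant. The metric uses the coordinates that are about to be switched off to push the later ones away from zero.

Fix $\eta\ge1$, $r\in[\rho,(1+\rho)/2]$ and $q\in\mathbb N^\star\cup\{\infty\}$. Let $c_1>0$ and $t_0\in\mathbb N^\star$ be two parameters, and set $\delta=c_1(r-\rho)$. Define the switching times
$$T_0=t_0,\qquad T_j=T_{j-1}+\max\{1,\lfloor\delta T_{j-1}\rfloor\},\qquad T_\infty=\infty.$$
Define positive weights $\lambda_j$, for $1\le j\le q$, by
$$\sum_{i\ge j}\lambda_i^2=T_j^{-1-r}.$$
Let
$$w(x)=\sum_{j}\min_{z\in\mathbb R}\Big\{\lambda_j|z|+\frac{(x_j-z)^2}{2\eta}\Big\}.$$
The function $w$ is convex, with unique minimizer $0$. Its $j$-th partial derivative is $x_j/\eta$ clipped to $[-\lambda_j,\lambda_j]$, so $\nabla w$ is $\eta^{-1}$-Lipschitz.

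Set
$$\psi(T)=(T-t_0)T^{r-1},\qquad \xi_t(T)=\rho^{-1}t^{1-r}\big(\psi(T)-\psi(t)\big).$$
The function $\psi$ is increasing on $[t_0,\infty)$. For an integer $t$ with $t_0\le t<T_q$, define
$$x_t=\sum_{j:\,T_j>t}\big(\xi_t(T_j)+\eta\big)\lambda_j\mathbf e_j,\qquad G_t=\sum_{j:\,T_j>t}\lambda_j\mathbf e_j.$$
Since $\xi_t(T_j)\ge0$ in these sums, $\nabla w(x_t)=G_t$. Finally, set
$$d_t=x_t-x_{t+1},\qquad E_t=\rho d_t-G_t.$$

**Proposition 5.1.** *There are $c_1$, $t_0$ and $C$, depending only on $\kappa$ and $\eta$, such that the following hold for all integers $t,t'\in[t_0,T_q-2]$.*

*(a) $\|E_t\|\le\alpha\|G_t\|$.*

*(b) If $t\ne t'$, then $x_t\ne x_{t'}$ and $\|E_t-E_{t'}\|\le\eta^{-1}\|x_t-x_{t'}\|$.*

*(c) $0<\|x_{t_0}\|\le C$. If $2t\le T_q$, then*
$$w(x_t)\ge\frac{t^{-r}}{32},\qquad \|G_t\|^2\ge\frac{t^{-1-r}}4,\qquad \|x_t\|^2\ge\frac{t^{1-r}}{64}.$$

By Lemma 3.1, item (a) says that $(x_t)$ is a VMFB trajectory. Item (b) allows the preconditioned field to be Lipschitz.

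## 6 Proof of Section 3

Statements (ii) and (iii) of Lemma 3.1 are equivalent, by expanding the square and using $\alpha^2=1-\rho^2$. Since $(1\pm\alpha)/\rho=\kappa^{\pm1/2}$, the spectral condition in (i) means $\|\rho P-\mathrm I\|\le\alpha$. Hence (i) implies (iii).

Conversely, assume (iii) and set $E=\rho d-G$. If $E=0$, take $P=\mathrm I/\rho$. Otherwise $G\ne0$, and there is a self-adjoint isometry $H$ (a reflection or the identity) mapping $G/\|G\|$ to $E/\|E\|$. Take $P=\rho^{-1}(\mathrm I+\|E\|\|G\|^{-1}H)$. ∎

## 7 Proof of Section 4

### 7.1 Notations

In Sections 7.1 to 7.5, assume $s_\star=0$. Set
$$f=\mu(F-F_\star),\qquad w=\mu W,\qquad P_k=\sqrt{v_{\min}v_{\max}}\,B_k^{-1},$$
and
$$f_k=f(s_k),\qquad D_k=f_k-f_{k+1},\qquad d_k=s_k-s_{k+1},\qquad p_k=\nabla w(s_k).$$
The spectrum of $P_k$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$. Also, $f_0+\|s_0\|^2=\mu M_0$ and $\mu v_{\max}=\gamma\sqrt\kappa$.

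The optimality condition of the proximal step gives $G_k\in p_k+\partial(\mu g)(s_{k+1})$ such that
$$d_k=P_k(G_k+\chi_k).\tag{4}$$
For (2), $\chi_k=0$. For (3), $\chi_k=-\mu B_k\zeta_k$, where $\zeta_k=\mathsf S_k-\bar{\mathsf h}(s_k)$.

### 7.2 Preliminary lemmas

For any $\ell\ge\mu L_W$, convexity and smoothness give (Beck, 2017, Chapter 5)
$$\frac{\|\nabla w(s')-\nabla w(s)\|^2}{2\ell}\le w(s')-w(s)-\langle\nabla w(s),s'-s\rangle\le\frac\ell2\|s'-s\|^2.\tag{5}$$
Apply the upper bound from $s_k$ to $s_{k+1}$, and the lower bound from $s_k$ to $s$. Add the subgradient inequality for $\mu g$ at $s_{k+1}$. For every $s$, this gives
$$f_{k+1}-f(s)\le\langle G_k,s_{k+1}-s\rangle+\frac\ell2\|d_k\|^2-\frac{\|p_k-\nabla w(s)\|^2}{2\ell}.\tag{6}$$

The step size condition of Theorem 4.2 is exactly $\mu L_W\le\rho$, so we may then take $\ell=\rho$. Define
$$y(s)=s-\rho^{-1}\big(\nabla w(s)-\nabla w(0)\big),\qquad y_k=y(s_k),\qquad u_k=y_k-y_{k+1}.$$
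We have $y(0)=0$. Cocoercivity of $\nabla w$, which follows from (5), gives $\|y(s)\|\le\|s\|$.

**Lemma 7.1.** *Under the assumptions of Theorem 4.2, set $\Gamma=1+\rho^{-2}$. For every $k$ and $s$,*
$$\|u_k\|^2+\|G_k\|^2\le\frac2\rho D_k,\tag{7}$$
$$f_k-f(s)\le\langle G_k,y_k-y(s)\rangle+\Gamma D_k.\tag{8}$$

*Proof.* Let $v=p_{k+1}-p_k$, so that $u_k=d_k+v/\rho$. The lower bound in (5) from $s_{k+1}$ to $s_k$, together with convexity of $g$, gives
$$D_k\ge\langle G_k,d_k\rangle+\langle v,d_k\rangle+\frac{\|v\|^2}{2\rho}.$$
Multiply by $2/\rho$ and apply Lemma 3.1(ii). This proves (7).

Now let $v=p_k-\nabla w(s)$. Then $s_{k+1}-s=y_k-y(s)+v/\rho-d_k$. Insert this in (6), and use
$$\langle G_k,d_k\rangle\ge\frac\rho2\|d_k\|^2,\qquad 2\langle G_k,v\rangle-\|v\|^2\le\|G_k\|^2.$$
We obtain
$$f_{k+1}-f(s)\le\langle G_k,y_k-y(s)\rangle+\frac{\|G_k\|^2}{2\rho}.$$
By (7), the last term is at most $D_k/\rho^2$. Adding $D_k$ to both sides proves (8). ∎

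In particular, $(f_k)$ is non-increasing.

### 7.3 Results on the averaged variables

Fix a horizon $N$ and set $\nu_k=(k+1)^{-1/2}$. Starting from $(z_N,\varphi_N)=(y_N,f_N)$, define backwards
$$(z_k,\varphi_k)=\nu_k(y_k,f_k)+(1-\nu_k)(z_{k+1},\varphi_{k+1}).$$
Since $\nu_0=1$, we have $(z_0,\varphi_0)=(y_0,f_0)$. For $k<N$, set
$$\hat u_k=z_k-z_{k+1}=\nu_k(y_k-z_{k+1}),\qquad \hat D_k=\varphi_k-\varphi_{k+1}=\nu_k(f_k-\varphi_{k+1}).$$
Backward induction gives
$$(\hat u_k,\hat D_k)=\sum_{j=k}^{N-1}\omega_{kj}(u_j,D_j),\qquad \omega_{kj}=\nu_k\prod_{i=k+1}^j(1-\nu_i).$$

The pair $(z_{k+1},\varphi_{k+1})$ is a convex combination of the pairs $(y_j,f_j)$ with $j>k$. Hence $\varphi_{k+1}\le f_k$. Averaging (8) over $s=s_j$ with the same weights, and multiplying by $\nu_k$, gives
$$\hat D_k\le\langle G_k,\hat u_k\rangle+\Gamma\nu_kD_k.\tag{9}$$
The discretization error of (8) now carries the small factor $\nu_k$.

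Define the weights
$$A_0=1,\qquad a_k=\frac{\rho A_k}{k+1},\qquad A_{k+1}=A_k+a_k.$$
They satisfy
$$A_k\ge(k+1)^\rho,\qquad a_k\le\nu_k^2A_k,\qquad A_k-A_{k-1}\le\nu_k^2A_k,\qquad a_k-a_{k+1}=\frac{(1-\rho)a_k}{k+2}.$$

**Lemma 7.2.** *We have*
$$\sum_{j=k}^{N-1}\omega_{kj}\le1+\nu_k,\qquad \sum_{k=0}^j\omega_{kj}=1,\qquad \sum_{k=0}^j\omega_{kj}\nu_k\le2\nu_j,\qquad \sum_{k=0}^j\omega_{kj}A_k\ge(1-\nu_j)A_j.$$

*Proof.* Let $S_k=\nu_k^{-1}\sum_j\omega_{kj}$. Then $S_{N-1}=1$ and $S_k=1+(1-\nu_{k+1})S_{k+1}$. Since $\nu_{k+1}^{-1}-\nu_{k+1}\le\nu_k^{-1}$, backward induction gives $S_k\le1+\nu_k^{-1}$. This is the first claim.

For any sequence $b$, the sums $\tilde b_j=\sum_{k\le j}\omega_{kj}b_k$ satisfy
$$\tilde b_0=b_0,\qquad \tilde b_j=\nu_jb_j+(1-\nu_j)\tilde b_{j-1}.$$
Taking $b=1$ gives the second claim. For the last two, write $\nu=\nu_j$ and note that $\nu_{j-1}\le\nu(1+\nu^2)$. By induction,
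$$\tilde\nu_j\le\nu^2+2\nu(1-\nu)(1+\nu^2)\le2\nu,$$
$$A_j-\tilde A_j\le(1-\nu)\big(\nu^2+\nu(1+\nu^2)\big)A_j=\nu(1-\nu^3)A_j\le\nu A_j.\qquad∎$$

### 7.4 Lyapunov inequality and proof of Theorem 4.2

Set $V_k=A_k\varphi_k+a_k\|z_k\|^2/2$. Since $\|z_{k+1}\|^2-\|z_k\|^2\le-2\langle z_{k+1},\hat u_k\rangle$,
$$V_{k+1}-V_k\le-A_k\hat D_k+a_k\Big(\varphi_{k+1}-\langle z_{k+1},\hat u_k\rangle-\frac{(1-\rho)\|z_{k+1}\|^2}{2(k+2)}\Big).$$
Apply (8) with $s=0$, and use $y_k=z_{k+1}+\hat u_k/\nu_k$. This gives
$$\varphi_{k+1}\le f_k\le\langle G_k,z_{k+1}\rangle+\nu_k^{-1}\langle G_k,\hat u_k\rangle+\Gamma D_k.$$
Insert this bound and maximize over $z_{k+1}$. Since $(k+2)a_k=\rho A_k+a_k$, we obtain
$$V_{k+1}-V_k\le-A_k\hat D_k+\frac{\rho A_k+a_k}{2(1-\rho)}\|G_k-\hat u_k\|^2+a_k\big(\nu_k^{-1}\langle G_k,\hat u_k\rangle+\Gamma D_k\big).$$

By (9),
$$\|G_k-\hat u_k\|^2\le\|G_k\|^2+\|\hat u_k\|^2-2\hat D_k+2\Gamma\nu_kD_k.$$
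Use this in the term carrying $\rho A_k$. In the terms carrying $a_k$, use $a_k\le\nu_k^2A_k$ and $\|G_k\|^2\le2D_k/\rho$. The result is
$$V_{k+1}-V_k\le\frac{A_k}{1-\rho}\Big(\frac\rho2\big(\|G_k\|^2+\|\hat u_k\|^2\big)-\hat D_k\Big)+C\nu_kA_k\big(\|\hat u_k\|^2+D_k\big).\tag{10}$$

The Cauchy-Schwarz inequality and Lemma 7.2 give $\|\hat u_k\|^2\le(1+\nu_k)\sum_j\omega_{kj}\|u_j\|^2$. Since $(A_k)$ is increasing, Lemma 7.2 then gives, with all sums running from $0$ to $N-1$,
$$\sum_kA_k\|\hat u_k\|^2\le\sum_j(1+2\nu_j)A_j\|u_j\|^2,\qquad \sum_k\nu_kA_k\|\hat u_k\|^2\le4\sum_j\nu_jA_j\|u_j\|^2,$$
$$\sum_kA_k\hat D_k\ge\sum_j(1-\nu_j)A_jD_j.$$
Sum (10) over $k$. By (7), the terms without a factor $\nu_j$ have a non-positive sum. Hence
$$A_Nf_N\le V_N\le V_0+C\sum_{j<N}\nu_jA_jD_j.$$

We have $V_0\le\mu M_0$. Summation by parts, with $\nu_jA_j-\nu_{j-1}A_{j-1}\le\nu_j^3A_j$, now gives
$$A_Nf_N\le C\mu M_0+C\sum_{j=1}^{N-1}\nu_j^3A_jf_j.$$
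This inequality holds for every $N$ and no longer involves the averaged variables. Since $\sum_j\nu_j^3<\infty$, the discrete Gronwall lemma gives $A_Nf_N\le C\mu M_0$. This is the first claim.

For the second claim, (4) and (7) give
$$\Delta_k\le\frac{v_{\max}\|d_k\|^2}{\gamma^2}\le\frac{2\kappa v_{\max}}{\rho\gamma^2}D_k.$$
Sum over $N\le k<2N$, and use $\sum_{k\ge N}D_k\le f_N$ and $\mu v_{\max}=\gamma\sqrt\kappa$. ∎

### 7.5 Proof of Theorem 4.3

Since $r<\rho$, there is $\theta\in(0,1)$, depending only on $\kappa$ and $r$, such that
$$(1+\theta)^2\,\frac{r(1-\rho)}{(1-r)\rho}\le1-\theta.$$
Set $\theta'=\theta/\sqrt\kappa$ and $k_0=\max\{k^{\rm in},\lceil1/\theta\rceil\}$. Take $c$ small enough that $\ell=\mu L_W\le\theta'/2$. In this proof,
$$A_0=1,\qquad a_k=\frac{rA_k}{k+k_0},\qquad A_{k+1}=A_k+a_k,\qquad V_k=A_kf_k+\frac{a_k}2\|s_k\|^2.$$
Then $A_k\ge(k/k_0)^r$ and $a_k-a_{k+1}=(1-r)a_k/(k+k_0+1)$.

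Apply (6) with $s=s_k$ and with $s=0$. Use $\ell\le1$ and maximize over $s_{k+1}$, as in Section 7.4. This gives
$$V_{k+1}-V_k\le A_k\Big(-\langle G_k,d_k\rangle+\frac\ell2\|d_k\|^2+\frac{r(1+\theta)}{2(1-r)}\|G_k-d_k\|^2\Big).$$

Let $Q_k=\langle G_k+\chi_k,d_k\rangle$. By (4) and Lemma 3.1,
$$Q_k\ge\kappa^{-1/2}\|d_k\|^2,\qquad \|G_k+\chi_k-d_k\|^2\le\frac{2(1-\rho)}\rho Q_k.$$
Moreover,
$$\|G_k-d_k\|^2\le(1+\theta)\|G_k+\chi_k-d_k\|^2+(1+\theta^{-1})\|\chi_k\|^2.$$
The factor multiplying $A_k$ is therefore at most
$$-\theta Q_k+\langle\chi_k,d_k\rangle+\frac\ell2\|d_k\|^2+C\|\chi_k\|^2\le-\frac{\theta'}2\|d_k\|^2+C\gamma^2\|\zeta_k\|^2,\tag{11}$$
where we used $\|\chi_k\|\le\gamma\sqrt\kappa\|\zeta_k\|$.

Let $k'\le k$ be the last refresh time. Then $\zeta_{k'}=0$, and $\zeta_k$ is a martingale until the next refresh. By A3,
$$\mathbb E\|\zeta_k\|^2\le\frac{L^2}{\mathsf b}\sum_{j=k'}^{k-1}\mathbb E\|d_j\|^2.$$
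For these indices, $A_k\le(1+1/k_0)^{k^{\rm in}}A_j\le3A_j$. Hence
$$\gamma^2\sum_{k<N}A_k\mathbb E\|\zeta_k\|^2\le3c\sum_{k<N}A_k\mathbb E\|d_k\|^2.\tag{12}$$
All these expectations are finite, since each iterate takes finitely many values. For $c$ small enough, (11) and (12) give
$$\mathbb E[V_N]+\frac{\theta'}4\sum_{k<N}A_k\mathbb E\|d_k\|^2\le V_0\le\mu M_0.$$
Since $k_0\le Ck^{\rm in}$, the first claim follows.

The proximity operator is non-expansive for $\|\cdot\|_{B_k}$, so
$$\Delta_k\le2v_{\max}\big(\gamma^{-2}\|d_k\|^2+\|\zeta_k\|^2\big).$$
With (12), this gives $\sum_kA_k\mathbb E[\Delta_k]\le CM_0/\gamma$. The second claim follows by restricting the sum to $N\le k<2N$. ∎

### 7.6 Proof of Theorem 4.1

Use the notations of Section 5, with
$$\eta=\max\Big\{1,\ \frac1{\mu L_W},\ \frac3{\rho\gamma L}\Big\}.$$

**The metric.** Kirszbraun's theorem states that a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant. By Proposition 5.1(b), the map $x_t\mapsto E_t$ therefore has an $\eta^{-1}$-Lipschitz extension $\tilde E$.

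Let $E(x)$ be the projection of $\tilde E(x)$ onto the centered ball of radius $\alpha\|\nabla w(x)\|$. This projection is $1$-Lipschitz in the point and in the radius, so $E$ is $2\eta^{-1}$-Lipschitz. By Proposition 5.1(a), $E(x_t)=E_t$.

Lemma 3.1 provides $P(x)$, with spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, such that
$$P(x)\nabla w(x)=\rho^{-1}\big(\nabla w(x)+E(x)\big).$$

**The problem.** Let $\sigma=R/\|x_{t_0}\|$, so that $\sigma\ge R/C$. Set $g=0$ and
$$W(s)=\frac{\sigma^2}\mu w(s/\sigma),\qquad \mathsf B(s)=\sqrt{v_{\min}v_{\max}}\,P(s/\sigma)^{-1},\qquad s_0=\sigma x_{t_0}.$$
The gradient of $W$ is Lipschitz with constant $1/(\eta\mu)\le L_W$. The field
$$\bar{\mathsf h}(s)=-\frac{\sigma}{\rho\gamma}(\nabla w+E)(s/\sigma)$$
is Lipschitz with constant $3/(\eta\rho\gamma)\le L$. Taking $\bar{\mathsf h}_i=\bar{\mathsf h}$ for all $i$, assumptions A1 to A3 hold.

The iterates are $s_k=\sigma x_{t_0+k}$, as long as $t_0+k<T_q$. Moreover,
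$$\Delta_k\ge\frac{\|\nabla W(s_k)\|^2}{v_{\max}}=\frac{\sigma^2\|G_{t_0+k}\|^2}{\gamma\mu\sqrt\kappa},\qquad M_0\le\Big(1+\frac{\mu L_W}2\Big)\frac{R^2}\mu.$$
We have $k+1\le t_0+k\le t_0(k+1)$. Proposition 5.1(c) thus gives the three bounds of the theorem, with $r$ in place of $\rho$, whenever $2(t_0+k)\le T_q$.

**The dimension.** On $\ell^2$, take $q=\infty$ and $r=\rho$.

For a finite horizon $N$, take $r=\rho+(1-\rho)/(2\log N)$. Then $(k+1)^{r-\rho}\le e$ for $k\le N$, so $r$ may be replaced with $\rho$ in the bounds. Since $T_j\ge(1+\delta/2)T_{j-1}$, the condition $T_q\ge2(t_0+N)$ holds for some $q\le C\delta^{-1}\log N\le C\log^2N$. ∎

### 7.7 Proof of Corollary 4.4

In Theorem 4.1, $R$ can be chosen to give $M_0$ any prescribed value. Then $\Delta_k>\epsilon$ for all $k$ with $k+1\le c\,\epsilon^{-1/(1+\rho)}$. This proves the lower bounds, whatever the index $\tau$.

For the upper bounds, take $\tau$ uniform on $\{N,\dots,2N-1\}$. Theorem 4.2 requires $N=O(\epsilon^{-1/(1+\rho)})$. Theorem 4.3 requires $N=O((n^{r/2}/\epsilon)^{1/(1+r)})$, at a cost of $O(n+\sqrt n\,N)$ component evaluations. The term $n$ is absorbed when $\epsilon\le n^{-1/2}$. ∎

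## 8 Proof of Section 5

### 8.1 Notations

Choose
$$c_1\le\frac{2\rho}{3+2\eta^2},\qquad t_0\ge\frac{16(3+2\eta^2)}{(1-\rho)^2}.\tag{13}$$
Section 8.3 may decrease $c_1$ and increase $t_0$ further.

Set $\delta_t=\delta+1/t$, so that $\delta_t\le1$. For $t_0\le t<T_q$, let $t_+$ be the first $T_j$ larger than $t$. Then
$$t<t_+\le(1+\delta_t)t\le2t,\qquad \|G_t\|^2=t_+^{-1-r}.\tag{14}$$

For a given $t$, let $T$ be the random variable equal to $T_j$ with probability $\lambda_j^2/\|G_t\|^2$, for $T_j>t$. Let $U$ be a Pareto variable, with $\mathbb P(U\ge u)=u^{-1-r}$ for $u\ge1$. By the definition of the weights, $T$ has the law of $t_+U$ rounded down to the set of switching times. Also,
$$\mathbb E[U^{2r}]=\frac{1+r}{1-r},\qquad \mathbb E[U^{2r-1}]=\frac{1+r}{2-r}\ge\frac12.$$
In particular, $\mathbb E[\psi(T)^2]<\infty$, so $x_t\in\ell^2$ when $q=\infty$.

### 8.2 Proof of item (a)

We have $\rho\,\xi_t(T)=t^{1-r}\psi(T)-(t-t_0)$ and $\xi_{t+1}(t+1)=0$. Therefore
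$$E_t=-\theta_tZ_t+\rho\eta Y_t,\tag{15}$$
where
$$\theta_t=(t+1)^{1-r}-t^{1-r},\qquad Z_t=\sum_{T_j>t}\psi(T_j)\lambda_j\mathbf e_j,\qquad Y_t=\sum_{T_j=t+1}\lambda_j\mathbf e_j.$$

Note that $\theta_t\le(1-r)t^{-r}$, that $\psi$ is increasing, and that $\psi(\tau)^2\le\tau^{2r}-t_0\tau^{2r-1}$ for $\tau\ge t_0$. Using (14) and $1-r\ge(1-\rho)/2$, we get
$$\begin{aligned}\frac{\theta_t^2\|Z_t\|^2}{\|G_t\|^2}=\theta_t^2\,\mathbb E[\psi(T)^2]&\le(1-r)^2\Big(\frac{t_+}t\Big)^{2r}\Big(\frac{1+r}{1-r}-\frac{t_0}{2t_+}\Big)\\&\le1-r^2+3\delta_t-\frac{(1-\rho)^2t_0}{16t}.\end{aligned}\tag{16}$$

If $Y_t\ne0$, then $t+1=T_j$ for some $j<q$. In that case,
$$\frac{\|Y_t\|^2}{\|G_t\|^2}=1-\Big(\frac{T_j}{T_{j+1}}\Big)^{1+r}\le2\delta_t.\tag{17}$$

Since $\langle Z_t,Y_t\rangle\ge0$, the cross term in $\|E_t\|^2$ is non-positive. Hence
$$\frac{\|E_t\|^2}{\|G_t\|^2}\le1-r^2+(3+2\eta^2)\Big(\delta+\frac1t\Big)-\frac{(1-\rho)^2t_0}{16t}.$$
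By (13), the terms in $1/t$ have a non-positive sum, and $(3+2\eta^2)\delta\le2\rho(r-\rho)\le r^2-\rho^2$. The right-hand side is thus at most $1-\rho^2=\alpha^2$. The same computation shows that $\theta_t\|Z_t\|\le\|G_t\|$. ∎

### 8.3 Proof of item (b)

Let $t<t'$ and $m=t'-t$. For $i\ge t$, the vectors $G_t$ and $G_i$ agree on the support of $d_i$. Item (a) and Lemma 3.1 therefore give
$$\langle G_t,x_t-x_{t'}\rangle=\sum_{i=t}^{t'-1}\langle G_i,d_i\rangle\ge\kappa^{-1/2}\sum_{i=t}^{t'-1}\|G_i\|^2.$$
By (14), $\|G_i\|^2\ge\|G_t\|^2/16$ for $t\le i<2t$. Hence
$$\|x_t-x_{t'}\|\ge\frac{\min\{m,t\}}{16\sqrt\kappa}\,\|G_t\|.\tag{18}$$

Suppose first that $m>t$. Then $\|E_t-E_{t'}\|\le2\|G_t\|$, so the ratio $\|E_t-E_{t'}\|/\|x_t-x_{t'}\|$ is at most $32\sqrt\kappa/t_0$.

Suppose now that $m\le t$. By (15),
$$\|E_t-E_{t'}\|\le\theta_t\|Z_t-Z_{t'}\|+(\theta_t-\theta_{t'})\|Z_{t'}\|+\eta\big(\|Y_t\|+\|Y_{t'}\|\big).$$
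We bound the three terms in turn.

- The vector $Z_t-Z_{t'}$ is supported on the indices with $t<T_j\le t'$, where $\theta_t\psi(T_j)\le2$. These indices carry a fraction $1-(t_+/t'_+)^{1+r}\le2(\delta_t+m/t)$ of $\|G_t\|^2$. The first term is thus at most $2\sqrt{2(\delta_t+m/t)}\,\|G_t\|$.
- Since $\theta_t=(1-r)\int_t^{t+1}\tau^{-r}\,\mathrm d\tau$, we have $0\le\theta_t-\theta_{t'}\le\theta_tm/t$. The second term is thus at most $(m/t)\|G_t\|$.
- By (17), the third term is at most $2\eta\sqrt{2\delta_t}\,\|G_t\|$.

Altogether, $\|E_t-E_{t'}\|\le C\eta\sqrt{\delta+m/t}\,\|G_t\|$ with an absolute constant $C$. By (18), the ratio is at most $C\eta\sqrt\kappa\sqrt{\delta+1/t_0}$.

In both cases, the ratio is at most $\eta^{-1}$ once $c_1$ is small enough and $t_0$ is large enough, in terms of $\kappa$ and $\eta$ only. ∎

### 8.4 Proof of item (c)

The coordinates of $x_{t_0}$ are positive. At $t=t_0$,
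$$\mathbb E[\psi(T)^2]\le(2t_0)^{2r}\,\mathbb E[U^{2r}]\le\frac{16\,t_0^{2r}}{1-\rho}.$$
Hence
$$\|x_{t_0}\|^2=\|G_{t_0}\|^2\,\mathbb E\big[(\xi_{t_0}(T)+\eta)^2\big]\le\frac{32\,t_0}{\rho^2(1-\rho)}+2\eta^2.$$

The bound on $\|G_t\|$ follows from (14). For $\tau\ge t$, we have $\psi(\tau)-\psi(t)\ge\tau^r-t^r$. So whenever $T_j\ge2t$,
$$\xi_t(T_j)\ge\frac{2^\rho-1}\rho\,t\ge\frac t2.$$
If $2t\le T_q$, then (14) applied at $2t-1$ gives
$$\sum_{T_j\ge2t}\lambda_j^2\ge(4t)^{-1-r}\ge\frac{t^{-1-r}}{16}.$$
Finally,
$$w(x_t)\ge\sum_{T_j>t}\lambda_j^2\,\xi_t(T_j),\qquad \|x_t\|^2\ge\sum_{T_j>t}\lambda_j^2\,\xi_t(T_j)^2.$$
Restricting both sums to $T_j\ge2t$ concludes the proof. ∎

## References

- Alshahrani, M. (2026). A variable-metric non-monotone line search method for mixed variational inequalities and equilibrium problems. arXiv:2606.22869.
- Beck, A. (2017). *First-Order Methods in Optimization*. SIAM.
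- Bonettini, S., Loris, I., Porta, F., Prato, M. (2016). Variable metric inexact line-search-based methods for nonsmooth optimization. *SIAM J. Optim.* 26.
- Carmon, Y., Duchi, J. C., Hinder, O., Sidford, A. (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Chouzenoux, E., Pesquet, J.-C., Repetti, A. (2014). Variable metric forward-backward algorithm for minimizing the sum of a differentiable function and a convex function. *J. Optim. Theory Appl.* 162.
- Combettes, P. L., Vũ, B. C. (2014). Variable metric forward-backward splitting with applications to monotone inclusions in duality. *Optimization* 63.
- de Klerk, E., Glineur, F., Taylor, A. B. (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optim. Lett.* 11.
- DeVore, R. A., Temlyakov, V. N. (1996). Some remarks on greedy algorithms. *Adv. Comput. Math.* 5.
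- Drori, Y., Teboulle, M. (2014). Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145.
- Fort, G., Moulines, E. (2023). Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631.
- Lee, C.-P., Wright, S. J. (2019). Inexact successive quadratic approximation for regularized optimization. *Comput. Optim. Appl.* 72.
- Li, X., Yuan, Y.-X. (2026). A decomposed bilevel search for variable-metric proximal gradient methods. arXiv:2608.25557.
- Mukherjee, I., Rudin, C., Schapire, R. E. (2013). The rate of convergence of AdaBoost. *J. Mach. Learn. Res.* 14.
- Salzo, S. (2017). The variable metric forward-backward splitting algorithm under mild differentiability assumptions. *SIAM J. Optim.* 27.
- Scheinberg, K., Tang, X. (2016). Practical inexact proximal quasi-Newton method with global complexity analysis. *Math. Program.* 160.
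- Vernimmen, P., Glineur, F. (2025). Worst-case convergence analysis of relatively inexact gradient descent on smooth convex functions. Preprint.
- Zames, G., Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6.
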